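\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathcal E}
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\xu}{x_{\mathcal U}^\delta}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Ran}{\operatorname{Range}}
\newcommand{\Nul}{\operatorname{Null}}

\title{Order Optimal Subspace Recycling for Linear Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
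\maketitle

\begin{abstract}
Subspace recycling augments a solver for a linear problem by a space $\U$ of vectors that are believed to be useful. Ramlau, Soodhalter and Hutterer showed that, for a fixed finite-dimensional $\U$, applying a regularization method to the projected problem again gives a regularization. We determine what happens to the convergence rates. For an injective operator, with Landweber or conjugate gradient iteration as the underlying method, the projected scheme retains a H\"older rate if and only if all vectors of $\U$ have the corresponding smoothness. For an ill-posed problem, one recycled vector can make its convergence arbitrarily slow.

We then select the recycled component from a filtered residual and add a safeguard. For a known noise level, the resulting method is a regularization for every subspace $\U$, which may have any dimension and may depend on the noisy data. It is order optimal up to the qualification of the filter, with constants independent of $\U$. If an explicit stability constant of $\U$ is finite and the safeguard is set accordingly, the same rates hold when only the difference between the solution and some element of $\U$ is smooth. For a filter of order $s$, finiteness of this constant is also necessary for any method to achieve this at smoothness $s$.
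\end{abstract}

\section{Introduction}
The subject of this paper is the accuracy of subspace recycling for linear ill-posed problems. Many augmented iterations have been designed for such problems, often in order to represent known nonsmooth features of the solution such as jumps \cite{BR1,BR2,CRS,CSJ,DGH}; see \cite{SSK} for a survey. Neubauer \cite{N19} compared augmented conjugate gradient and GMRES-type methods in a Hilbert space setting. A general result is due to Ramlau, Soodhalter and Hutterer \cite[Section 5]{RSH}: a regularization method remains a regularization when it is augmented, through projection, by a fixed finite-dimensional space. Their theorem gives no rate. Classical theory supplies rates under source conditions for the projected operator, but does not say whether a solution that is smooth for the original problem satisfies them. Experiments of Soodhalter \cite{S21} indicate that projection can amplify poor prior information.

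For spaces that vary with the data or with the noise level, the results known to us concern special constructions. Least squares projection onto growing spaces may diverge \cite{Se}, and sufficient conditions for convergence are given in \cite{AKS}. Kindermann \cite{Ki} proved order optimality of least squares over spaces spanned by earlier Tikhonov solutions with sufficiently large parameters. Pasha, de Sturler and Kilmer \cite{PSK} proved convergence of a recycling scheme for a discrete problem with a fixed regularization parameter. We are not aware of a characterization of the recycle spaces that are compatible with optimal rates.

We consider the equation
\begin{equation}\label{eq:main}
Tx=y,\qquad \|\yd-y\|\le\delta,
\end{equation}
with a bounded linear operator $T:\X\to\Y$ between real Hilbert spaces, a solution $\xd$ and a known noise level $\delta>0$. A recycle space $\U\subset\X$ should do no harm when it is irrelevant. When $\xd-u$ is smoother than $\xd$ for some $u\in\U$, it should give the accuracy that belongs to $\xd-u$.

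We first show that the projected method of \cite{RSH} can fail on both counts. For injective $T$, finite-dimensional $\U$ and the usual underlying iterations, it retains a H\"older rate exactly when $\U$ itself has the corresponding smoothness (Theorem~\ref{thm:proj}). Our main result, Theorem~\ref{thm:main}, concerns a modified scheme, built on a spectral filter and optionally on any method that is order optimal at the order of that filter. It replaces the convergence statement of \cite{RSH} by error bounds at every noise level and for every subspace. The scheme keeps the rates of the filter whatever $\U$ is. If a stability constant $\gamma(\U)$ is finite and the safeguard is wide enough, it also matches, up to a factor of order $1+\gamma(\U)$, the error bound obtained from the best $u\in\U$ and the best regularization parameter. No method can improve the order of this factor (Theorem~\ref{thm:oracle}).

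The selection rule is borrowed from statistics. In partially linear regression, Rice \cite{Ri} found a bias in the partial spline estimator, and Speckman \cite{Sp} removed it by fitting the parametric part to the residuals of a smoother. Our filtered residual is Speckman's criterion for \eqref{eq:main}. What is new here is its analysis for arbitrary subspaces with an a posteriori stopping rule, the safeguarded scheme, and the lower bounds.

Section~\ref{sec:reg} fixes the terminology from regularization theory. Section~\ref{sec:proj} treats the projected method. The modified scheme is analyzed in Section~\ref{sec:filt}, and its optimality is proved in Section~\ref{sec:opt}. Section~\ref{sec:ex} discusses stable spaces, the computational work and a deconvolution problem with jumps.

\section{Source conditions and filter methods}\label{sec:reg}
We refer to \cite{EHN} for background. We scale the problem so that $\|T\|\le1$, put $A=T^*T$, and write $E_\lambda$ for the spectral projector of $A$ belonging to $[0,\lambda]$. For $\nu>0$, smoothness is measured by
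\[
M_{\nu,\rho}=\{A^\nu w:\|w\|\le\rho\},\qquad
\X_\nu=\{x:\|E_\lambda x\|=O(\lambda^\nu)\text{ as }\lambda\to0\}.
\]
The space $\X_\nu$ contains $\Ran(A^\nu)$ and is the one that appears in converse theorems \cite{AEHS,N97}. We call $x$ \emph{band-limited} if $E_\lambda x=0$ for some $\lambda>0$. A \emph{method} is any map $\Phi:\Y\times(0,\infty)\to\X$, and its worst-case error is
\[
\E_\Phi(x,\delta)=\sup\{\|\Phi(\yd,\delta)-x\|:\|\yd-Tx\|\le\delta\}.
\]
It is a \emph{regularization} if $\E_\Phi(x,\delta)\to0$ as $\delta\to0$ for every $x\perp\Nul(T)$.

\begin{definition}
A \emph{base method} assigns an approximate solution $R(S,g,\eta)$ to an operator $S$ with $\|S\|\le1$, data $g$ and a noise level $\eta$. It is \emph{order optimal for $s>0$} if
\[
\|R(S,g,\eta)-z\|\le C_R\,\rho^{1/(2s+1)}\eta^{2s/(2s+1)}
\]
whenever $z=(S^*S)^sw$, $\|w\|\le\rho$ and $\|g-Sz\|\le\eta$. It is \emph{spectral} if $R(S,g,\eta)$ always lies in the closed span of the vectors $(S^*S)^nS^*g$, $n\ge0$.
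\end{definition}

Tikhonov regularization is spectral for every parameter choice. So are Landweber iteration, steepest descent and conjugate gradients on the normal equations (CGNE), started at zero. With the discrepancy principle, Landweber iteration and CGNE are order optimal for every $s>0$ \cite[Chapters 6 and 7]{EHN}.

\begin{definition}
Let $\alpha_0=1$, $\alpha_j/4\le\alpha_{j+1}<\alpha_j$ and $\alpha_j\to0$. For bounded Borel functions $g_j$ on $[0,1]$, put
\[
r_j(\lambda)=1-\lambda g_j(\lambda),\qquad h_j(\lambda)=(1+\lambda/\alpha_j)^{1/2}|r_j(\lambda)|.
\]
We speak of a \emph{filter} if, for some $\beta\ge1$,
\begin{itemize}
\item[(F1)] $|r_j(\lambda)|\le1$ and $\sqrt\lambda\,|g_j(\lambda)|\le\beta/\sqrt{\alpha_j}$;
\item[(F2)] $h_j\le\beta h_l$ for $l\le j$, and $h_j(\lambda)\to0$ as $j\to\infty$ for each $\lambda>0$.
\end{itemize}
The filter has \emph{qualification at least $\nu$} if $\lambda^\nu h_j(\lambda)\le c_\nu\alpha_j^\nu$ for all $j$ and $\lambda$. It has \emph{order $s>0$} if, with $m=s+\frac12$,
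\begin{equation}\label{eq:order}
\beta^{-1}\le(1+\lambda/\alpha_j)^m|r_j(\lambda)|\le\beta .
\end{equation}
\end{definition}

A bound of the form \eqref{eq:order} implies (F2) after enlarging $\beta$, and it gives qualification at least $\nu$ for every $\nu\le s$. An example is iterated Tikhonov regularization, with $\alpha_j=4^{-j}$ and $r_j=(1+\lambda/\alpha_j)^{-m}$. Landweber iteration, with $\alpha_j=1/(j+1)$ and $r_j=(1-\lambda)^j$, is a filter with $\beta=1$ and has every qualification. Indeed, $0\le g_j\le\min\{j,1/\lambda\}$, $h_{j+1}\le h_j$, and $h_j\le(1+t)^{1/2}e^{1-t}$ with $t=\lambda/\alpha_j$.

For every filter, every $x\in\X$ and every $\lambda>0$ we have
\begin{gather}
\|g_j(A)T^*\|\le\beta/\sqrt{\alpha_j},\qquad h_j\le\sqrt2\,\beta,\qquad |r_j|\le\beta|r_l|\quad(l\le j),\label{eq:basic}\\
\|r_j(A)x\|\le\|E_\lambda x\|+\lambda^{-1/2}\|Tr_j(A)x\|.\label{eq:split}
\end{gather}
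We measure the approximation error by
\[
b_j(x)=\|h_j(A)x\|=\bigl(\|r_j(A)x\|^2+\alpha_j^{-1}\|Tr_j(A)x\|^2\bigr)^{1/2}.
\]
Someone who knows the best element of $\U$ to subtract, and the best index, obtains up to the factor $\beta$ the error bound
\begin{equation}\label{eq:psi}
\Psi_\U(x,\delta)=\inf_{j\ge0}\ \inf_{u\in\U}\Bigl\{\frac{\delta}{\sqrt{\alpha_j}}+b_j(x-u)\Bigr\}.
\end{equation}
We write $\Psi_0$ when $\U=\{0\}$, so that $\Psi_\U\le\Psi_0$. By dominated convergence,
\begin{equation}\label{eq:psi0}
\Psi_0(x,\delta)\to0\quad\text{as }\delta\to0,\qquad x\perp\Nul(T).
\end{equation}
If the qualification is at least $\nu$, the first $j$ with $\alpha_j\le(\delta/\rho)^{2/(2\nu+1)}$ gives
\begin{equation}\label{eq:psirate}
\Psi_\U(x,\delta)\le(2+c_\nu)\,\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)},\qquad x\in\U+M_{\nu,\rho},\quad\delta\le\rho .
\end{equation}

\begin{lemma}\label{lem:cut}
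Let the filter have order $s$ and put $\beta_s=2^m\beta$. If $\|Tr_j(A)x\|\le t$, then $\|TE_{\alpha_j}x\|\le\beta_st$ and $(I-E_{\alpha_j})x\in M_{s,\rho}$ with $\rho=\beta_st\alpha_j^{-m}$.
\end{lemma}
\begin{proof}
By \eqref{eq:order} we have $1\le\beta_s|r_j(\lambda)|$ for $\lambda\le\alpha_j$, and $\lambda^{-s}\le\beta_s\alpha_j^{-m}\sqrt\lambda\,|r_j(\lambda)|$ for $\lambda>\alpha_j$. Both claims follow from the spectral theorem.
\end{proof}

\section{Convergence rates of the projected method}\label{sec:proj}
In this section $T$ is injective and $\dim\U=k<\infty$. As in \cite{RSH}, let $Q$ be the orthogonal projector onto $T\U$ and let $P=(T|_\U)^{-1}QT$, so that $TP=QT$. With $B=(I-Q)T$, the projected method is
\begin{equation}\label{eq:proj}
x_{\rm pr}^\delta=(T|_\U)^{-1}Q\yd+(I-P)\hat z,\qquad\hat z=R\bigl(B,(I-Q)\yd,\kappa\delta\bigr),
\end{equation}
where $\kappa\ge2$ is fixed. We denote its worst-case error by $\E_{\rm pr}$. Let $\Pi$ be the orthogonal projector onto $\U^\perp$ and put $z=\Pi\xd$. Then $Bz=(I-Q)y$ and
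\begin{equation}\label{eq:errid}
x_{\rm pr}^\delta-\xd=(T|_\U)^{-1}Q(\yd-y)+(I-P)(\hat z-z).
\end{equation}
Since $\Nul(B)=\U$, any regularization for $B$ gives $\hat z\to z$ and hence $x_{\rm pr}^\delta\to\xd$. This is the convergence theorem of \cite{RSH}.

\begin{remark}
The factor $I-P$ is missing from the last line of Algorithm 1 in the arXiv version of \cite{RSH}, although the gradient methods of that paper include it. It is needed because $\hat z$ tends to $\Pi\xd$ and not to $(I-P)\xd$. Some condition on the null space is needed as well. For $T=\operatorname{diag}(1,0)$, $\U=\Span\{(1,1)\}$ and $y=(1,0)$, the limit is $(1,1)$, which is not the minimum norm solution.
\end{remark}

\subsection{The spectral family of the projected operator}
Let $H=B^*B=A(I-P)$, and let $F_\lambda$ be its spectral projector for $[0,\lambda]$. Note that $\Pi=I-F_0$ commutes with $F_\lambda$. The roughness of $\U$ is described by the operator norm
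\[
\theta(\lambda)=\|E_\lambda|_\U\|.
\]
The next lemma says that smoothness with respect to $B$ and to $T$ agree, up to a term that is small compared with $\theta$.

\begin{lemma}\label{lem:compare}
For every $z\in\U^\perp$, as $\lambda\to0$,
\begin{align}
\|F_\lambda z\|&\le\|E_{2\lambda}z\|+o(1)\,\theta(2\lambda),\label{eq:c1}\\
\|E_\lambda z\|&\le\|F_{2\lambda}z\|+o(1)\,\theta(\lambda).\label{eq:c2}
\end{align}
\end{lemma}
\begin{proof}
We may assume $k\ge1$. Define $D=\lambda A^{-1}(I-E_{2\lambda})$ and $G=\lambda H^{-1}(I-F_{2\lambda})$ by the functional calculus. Both have norm at most $\frac12$ and tend to zero strongly as $\lambda\to0$. Since $\dim\U<\infty$, it follows that $\|D|_\U\|\to0$ and $\|GA|_\U\|\to0$.

Put $p_\lambda=\|PF_\lambda\Pi\|$. Let $f$ lie in the unit ball of $\Ran(F_\lambda\Pi)$. Then so do the vectors $f_n=(H/\lambda)^nf$. Applying $D/\lambda$ to $Af_n=APf_n+\lambda f_{n+1}$ gives
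\[
(I-E_{2\lambda})f_n=(I-E_{2\lambda})Pf_n+D(I-E_{2\lambda})f_{n+1}.
\]
By iteration,
\begin{equation}\label{eq:series}
f-Pf=E_{2\lambda}(f-Pf)+w,\qquad w=\sum_{n\ge1}D^nPf_n,\qquad\|w\|\le2\|D|_\U\|\,p_\lambda .
\end{equation}
Take the inner product with $Pf\in\U$. As $f\perp\U$, we obtain
\[
\|Pf\|\le\|I-P\|\,\theta(2\lambda)+2\|D|_\U\|\,p_\lambda .
\]
The supremum over $f$ yields $p_\lambda\le2\|I-P\|\theta(2\lambda)$ for small $\lambda$. Now take the inner product of \eqref{eq:series} with $z\perp\U$. This gives
\[
|\langle z,f\rangle|\le\|E_{2\lambda}z\|+p_\lambda\bigl(\|E_{2\lambda}z\|+2\|D|_\U\|\,\|z\|\bigr).
\]
The bracket tends to zero because $T$ is injective, and \eqref{eq:c1} follows.

Next let $v$ lie in the unit ball of $\Ran(E_\lambda)$, and put $v_n=(A/\lambda)^nv$. Applying $G/\lambda$ to $Hv_n=\lambda v_{n+1}-APv_n$ and iterating gives
\[
(I-F_{2\lambda})v=-\lambda^{-1}\sum_{n\ge0}G^{n+1}APv_n .
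\]
Let $\sigma>0$ be the smallest singular value of $T|_\U$. Then
\[
\sigma^2\|Pv_n\|^2\le\|TPv_n\|^2=\langle Av_n,E_\lambda Pv_n\rangle\le\lambda\,\theta(\lambda)\|Pv_n\|.
\]
Hence $\|(I-F_{2\lambda})v\|\le2\sigma^{-2}\|GA|_\U\|\,\theta(\lambda)$. Together with $|\langle z,v\rangle|\le\|F_{2\lambda}z\|+\|z\|\,\|(I-F_{2\lambda})v\|$, this proves \eqref{eq:c2}.
\end{proof}

\subsection{Which spaces preserve a rate}
The following lower bound also holds for $\U=\{0\}$, where $F_\lambda=E_\lambda$.

\begin{lemma}\label{lem:lower}
Let $R$ be spectral and $z=\Pi\xd$. If $\delta\ge\sqrt\lambda\,\|F_\lambda z\|$, then $\E_{\rm pr}(\xd,\delta)\ge\|F_\lambda z\|$.
\end{lemma}
\begin{proof}
The data $\yd=y-BF_\lambda z$ satisfy $\|\yd-y\|\le\delta$ and $B^*(I-Q)\yd=H(I-F_\lambda)z$. Thus $F_\lambda\hat z=0$. Applying $F_\lambda\Pi$ to \eqref{eq:errid} gives $F_\lambda\Pi(x_{\rm pr}^\delta-\xd)=-F_\lambda z$.
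\end{proof}

\begin{theorem}\label{thm:proj}
Let $T$ be injective, $\dim\U<\infty$ and $\nu>0$.
\begin{enumerate}
\item[(a)] Let $R$ be order optimal for some $s>\nu$. If $\U\subset\X_\nu$, then every $\xd\in\X_\nu$ satisfies
\begin{equation}\label{eq:rate}
\E_{\rm pr}(\xd,\delta)=O\bigl(\delta^{2\nu/(2\nu+1)}\bigr).
\end{equation}
\item[(b)] Let $R$ be spectral. If \eqref{eq:rate} holds for every band-limited $\xd$, then $\U\subset\X_\nu$.
\item[(c)] Let $R$ be spectral, let $\Ran(T)$ be non-closed, and let $\xd\ne0$ be band-limited. Let $\psi>0$ satisfy $\psi(\delta)\to0$ as $\delta\to0$. Then for all $u$ in a dense $G_\delta$ subset of $\X$, the space $\U=\Span\{u\}$ gives $\limsup_{\delta\to0}\E_{\rm pr}(\xd,\delta)/\psi(\delta)=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $z=\Pi\xd\in\X_\nu$ and $\theta(\lambda)=O(\lambda^\nu)$. By \eqref{eq:c1} there is $c>0$ with $\|F_\lambda z\|\le c\lambda^\nu$ for all $\lambda>0$. Following an idea of Plato \cite{Pl}, we treat the rough part of $z$ as noise. Choose $\lambda$ with $c\lambda^{\nu+1/2}=\delta$ and put $z_1=(I-F_\lambda)z$. Then $\|(I-Q)\yd-Bz_1\|\le2\delta$, and $z_1=H^sw$ with
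\[
\|w\|^2\le\sum_{n\ge0}(2^n\lambda)^{-2s}c^2(2^{n+1}\lambda)^{2\nu}=O(\lambda^{2\nu-2s}).
\]
Order optimality gives $\|\hat z-z_1\|=O(\lambda^\nu)$. Hence $\|\hat z-z\|=O(\lambda^\nu)$, and \eqref{eq:errid} yields \eqref{eq:rate}.

(b) Let $\xd$ satisfy \eqref{eq:rate} and put $e=\|F_\lambda\Pi\xd\|$. If $e>0$ and $\lambda$ is small, Lemma~\ref{lem:lower} with $\delta=\sqrt\lambda\,e$ gives $e\le c(\sqrt\lambda\,e)^{2\nu/(2\nu+1)}$. Therefore $e=O(\lambda^\nu)$.

Band-limited vectors form a dense subspace, so $I-\Pi$ maps them onto $\U$. Choose band-limited $x_1,\dots,x_k$ such that the vectors $u_l=(I-\Pi)x_l$ form an orthonormal basis of $\U$. For small $\lambda$ we have $E_\lambda u_l=-E_\lambda\Pi x_l$, and \eqref{eq:c2} gives
\[
\theta(\lambda)\le\sum_{l=1}^k\|E_\lambda u_l\|\le\sum_{l=1}^k\|F_{2\lambda}\Pi x_l\|+o(1)\,\theta(\lambda).
\]
Thus $\theta(\lambda)=O(\lambda^\nu)$.

(c) Suppose that $\langle\xd,u\rangle\ne0$, which is an open and dense condition on $u$. Then $\Pi\xd=\xd-tu$ with $t\ne0$, and \eqref{eq:c2} gives $\|F_{2\lambda}\Pi\xd\|\ge\frac12|t|\,\|E_\lambda u\|$ for small $\lambda$. With $\lambda(\delta)=\delta^2/(2\|\xd\|^2)$, Lemma~\ref{lem:lower} shows that $\E_{\rm pr}(\xd,\delta)\ge\frac12|t|\,\|E_{\lambda(\delta)}u\|$ for small $\delta$. Since the range is not closed, $\|E_\lambda\|=1$ for all $\lambda>0$. By the Banach--Steinhaus theorem, the sequence $E_{\lambda(1/n)}u/\psi(1/n)$ is unbounded for all $u$ in a dense $G_\delta$ set.
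\end{proof}

\begin{remark}
If $\U$ may depend on the data, even convergence can fail. Let the range be non-closed, choose $e$ with $\|e\|=1$ and $\|Te\|\le\delta$, and take $\yd=T(\xd+e)$ and $\U=\Span\{\xd+e\}$. For spectral $R$ we get $x_{\rm pr}^\delta=\xd+e$.
\end{remark}

\section{Recycling with filtered residuals}\label{sec:filt}
By Lemma~\ref{lem:compare}, the projected method behaves as if it subtracted the orthogonal projection of $\xd$ onto $\U$. This makes the remainder small, but may make it rough. We now subtract an element for which the filter can stop as early as possible.

In this section and the next, $T$ need not be injective, $\xd$ is any solution of \eqref{eq:main}, and $\U$ is any linear subspace of $\X$.

\begin{algo}[Filtered recycling]\label{alg}
Given are $\yd$, $\delta$, $\U$, a filter, $\tau>1$ and $\Gamma\ge1$.
\begin{enumerate}
\item Find the smallest index $i$ for which some $u^\delta\in\U$ satisfies
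\[
\|r_i(TT^*)(\yd-Tu^\delta)\|\le\tau\delta .
\]
Take any such $u^\delta$ and put $f=\yd-Tu^\delta$.
\item Set $\xu=u^\delta+g_i(A)T^*f$.

\emph{Variant.} If the filter has order $s$ and $R$ is any base method that is order optimal for $s$, one may instead set $\xu=u^\delta+R(T,f,\eta)$ with $\eta=(1+\beta_s(\tau+1))\delta$.
\item Find the smallest $J$ with $\|r_J(TT^*)\yd\|\le\tau\delta$, and put $x_0^\delta=g_J(A)T^*\yd$. Return the point $x^\delta$ nearest to $\xu$ in the closed ball with center $x_0^\delta$ and radius $\Gamma\delta/\sqrt{\alpha_J}$.
\end{enumerate}
\end{algo}

Step 3 is the safeguard. As in Lepski\u\i's principle \cite{Ma}, it compares two reconstructions on the scale of the propagated noise. The analysis depends on $\U$ through the \emph{stability constants}
\begin{equation}\label{eq:gamma}
\gamma_j(\U)=\sup\bigl\{\sqrt{\alpha_j}\,\|r_j(A)u\|:u\in\U,\ \|Tr_j(A)u\|\le1\bigr\},\qquad\gamma(\U)=\sup_{j\ge0}\gamma_j(\U),
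\end{equation}
which lie in $[0,\infty]$. We call $\U$ \emph{stable} if $\gamma(\U)<\infty$. In this section and the next, $C$ and $C_0$ denote constants that depend only on $\beta$ and $\tau$, and on $s$ and $C_R$ where these occur.

\begin{lemma}\label{lem:stop}
If $\|Tr_j(A)(\xd-u)\|\le(\tau-1)\delta$ for some $u\in\U$, then $i\le j$. Moreover, $i\le J<\infty$ and
\begin{equation}\label{eq:stop}
\frac{\delta}{\sqrt{\alpha_i}}\le\inf_{j\ge i}\ \inf_{u\in\U}\Bigl\{\frac{\delta}{\sqrt{\alpha_j}}+b_j(\xd-u)\Bigr\}\le C\,\Psi_\U(\xd,\delta).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $|r_j|\le1$ and
\begin{equation}\label{eq:res}
r_j(TT^*)(\yd-Tu)=Tr_j(A)(\xd-u)+r_j(TT^*)(\yd-y).
\end{equation}
Since $\|Tr_j(A)\xd\|\le\sqrt{2\alpha_j}\,\beta\|\xd\|\to0$, we have $J<\infty$. Also $i\le J$, because $0\in\U$.

The left inequality in \eqref{eq:stop} is clear. For the right one, let $j<i$, $u\in\U$ and $z=\xd-u$. The search did not stop at $i-1$, so (F2) gives
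\[
(\tau-1)\delta<\|Tr_{i-1}(A)z\|\le\sqrt{\alpha_{i-1}}\,b_{i-1}(z)\le2\beta\sqrt{\alpha_i}\,b_j(z).
\]
As $b_i(z)\le\beta b_j(z)$, we get $\delta/\sqrt{\alpha_i}+b_i(z)\le Cb_j(z)$. Thus each index $j<i$ in \eqref{eq:psi} can be replaced by $i$ at the cost of a constant.
\end{proof}

We write $d=\xd-u^\delta$ and $\tilde x=u^\delta+g_i(A)T^*f$. By \eqref{eq:res},
\begin{equation}\label{eq:d}
\|Tr_i(A)d\|\le(\tau+1)\delta .
\end{equation}

\begin{lemma}\label{lem:variant}
In both versions of Step 2, $\|\xu-\tilde x\|\le C\delta/\sqrt{\alpha_i}$.
\end{lemma}
\begin{proof}
Only the variant needs a proof. Put $z=(I-E_{\alpha_i})d$. By \eqref{eq:d} and Lemma~\ref{lem:cut}, $z\in M_{s,\rho}$ with $\rho=\beta_s(\tau+1)\delta\alpha_i^{-m}$, and $\|f-Tz\|\le\delta+\|TE_{\alpha_i}d\|\le\eta$. Order optimality gives $\|R(T,f,\eta)-z\|\le C\delta/\sqrt{\alpha_i}$. Furthermore,
\[
z-g_i(A)T^*f=r_i(A)z-g_i(A)T^*(f-Tz).
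\]
The two terms on the right have norms at most $\|Tr_i(A)d\|/\sqrt{\alpha_i}$ and $\beta\eta/\sqrt{\alpha_i}$.
\end{proof}

The element $u^\delta$ need not be close to the best element of $\U$, and the search may stop long before the best index. The next estimate shows that it suffices to control the filtered difference at the later index.

\begin{proposition}\label{prop:key}
For all $j\ge i$ and $u\in\U$,
\[
\|\xu-\xd\|\le C\bigl(1+\gamma_j(\U)\bigr)\Bigl(\frac{\delta}{\sqrt{\alpha_j}}+b_j(\xd-u)\Bigr).
\]
\end{proposition}
\begin{proof}
Assume $\gamma_j(\U)<\infty$. By Lemma~\ref{lem:variant} it suffices to treat $\tilde x$. From $f=Td+\yd-y$ and $I=r_j(A)+g_j(A)T^*T$ we obtain
\begin{align*}
\xd-\tilde x&=r_i(A)d-g_i(A)T^*(\yd-y)\\
&=r_i(A)r_j(A)d+g_j(A)T^*Tr_i(A)d-g_i(A)T^*(\yd-y).
\end{align*}
Hence \eqref{eq:basic} and \eqref{eq:d} give
\[
\|\xd-\tilde x\|\le\|r_j(A)d\|+\beta(\tau+2)\delta/\sqrt{\alpha_j}.
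\]
Write $d=z+v$ with $z=\xd-u$ and $v=u-u^\delta\in\U$. We have $\|r_j(A)z\|\le b_j(z)$. Since $|r_j|\le\beta|r_i|$, we also have $\|Tr_j(A)d\|\le\beta(\tau+1)\delta$. Therefore
\[
\|r_j(A)v\|\le\frac{\gamma_j(\U)}{\sqrt{\alpha_j}}\bigl(\|Tr_j(A)d\|+\|Tr_j(A)z\|\bigr)
\le\gamma_j(\U)\Bigl(\frac{\beta(\tau+1)\delta}{\sqrt{\alpha_j}}+b_j(z)\Bigr).
\]
Adding these bounds proves the claim.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every subspace $\U$, every $\delta>0$ and all data with $\|\yd-T\xd\|\le\delta$, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] $\|x^\delta-\xd\|\le C\,\Gamma\,\Psi_0(\xd,\delta)$.
\item[(b)] $\|\xu-\xd\|\le C\bigl(1+\gamma(\U)\bigr)\Psi_\U(\xd,\delta)$.
\item[(c)] If $\Gamma\ge C_0(1+\gamma_J(\U))$, then $x^\delta=\xu$.
\end{enumerate}
In particular, for fixed $\Gamma$ the algorithm is a regularization under every rule $\U=\U(\yd,\delta)$. If the filter has qualification at least $\nu$ and $\delta\le\rho$, then
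\begin{equation}\label{eq:final}
\|x^\delta-\xd\|\le C(2+c_\nu)\,\Gamma\,\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}
\end{equation}
for all $\xd\in M_{\nu,\rho}$. If in addition $\Gamma\ge C_0(1+\gamma(\U))$, then \eqref{eq:final} holds for all $\xd\in\U+M_{\nu,\rho}$.
\end{theorem}
\begin{proof}
Part (b) follows from Proposition~\ref{prop:key} and \eqref{eq:stop}.

For the space $\{0\}$, the stability constant is zero, the stopping index is $J$, and the first version of Step 2 returns $x_0^\delta$. So (b) and \eqref{eq:stop} give
\[
\|x_0^\delta-\xd\|+\delta/\sqrt{\alpha_J}\le C\,\Psi_0(\xd,\delta).
\]
Since $\|x^\delta-x_0^\delta\|\le\Gamma\delta/\sqrt{\alpha_J}$, this proves (a).

For (c) we use $\yd=f+Tu^\delta$ and $g_i-g_J=g_ir_J-g_Jr_i$ to write
\[
\tilde x-x_0^\delta=r_J(A)u^\delta+g_i(A)T^*r_J(TT^*)f-g_J(A)T^*r_i(TT^*)f .
\]
Here $\|r_i(TT^*)f\|\le\tau\delta$ and $\|r_J(TT^*)f\|\le\beta\tau\delta$. Consequently
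\[
\|Tr_J(A)u^\delta\|=\|r_J(TT^*)(\yd-f)\|\le(1+\beta)\tau\delta,
\]
and
\[
\|\tilde x-x_0^\delta\|\le\tau(1+\beta)\bigl(\gamma_J(\U)+\beta\bigr)\delta/\sqrt{\alpha_J}.
\]
By Lemma~\ref{lem:variant}, $\xu$ lies in the ball of Step 3 if $C_0\ge1$ is large enough.

The remaining assertions follow from \eqref{eq:psi0} and \eqref{eq:psirate}, because the constants do not depend on $\U$.
\end{proof}

For $\U=\{0\}$, part (b) is an estimate of a known type for the discrepancy principle; compare \cite{RH}.

\begin{example}\label{ex:landweber}
Take the Landweber filter and $\U=\Span\{u_1,\dots,u_k\}$. Start from $v=\yd$ and $c_l=Tu_l$. At each step, minimize $\|v-\sum_l\zeta_lc_l\|$ over $\zeta\in\mathbb R^k$. If the minimum is at most $\tau\delta$, stop with $u^\delta=\sum_l\zeta_lu_l$. Otherwise multiply $v,c_1,\dots,c_k$ by $I-TT^*$ and repeat. Then $\xu$ is the $i$th Landweber iterate for \eqref{eq:main} with starting value $u^\delta$. For fixed $T$ and $\U$, the filtered vectors $c_l$ can be reused for all right-hand sides.
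\end{example}

\section{Optimality}\label{sec:opt}
We show that neither the stability constant nor the effect of the safeguard can be avoided by a different method. The lower bounds use the two-point argument of optimal recovery; see \cite{MM}.

Call a method $\Phi$ \emph{$K$-safe} if $\E_\Phi(x,\delta)\le K\Psi_0(x,\delta)$ for all $x\in\X$ and $\delta>0$. Algorithm~\ref{alg} is $C\Gamma$-safe by Theorem~\ref{thm:main}(a).

\begin{lemma}\label{lem:safe}
If $\Phi$ is $K$-safe and $\|r_j(TT^*)v\|\le\delta$, then
\[
\|\Phi(v,\delta)-g_j(A)T^*v\|\le(\beta+3)K\delta/\sqrt{\alpha_j}.
\]
\end{lemma}
\begin{proof}
For $x=g_j(A)T^*v$ we have $\|v-Tx\|\le\delta$ and $r_j(A)x=g_j(A)T^*r_j(TT^*)v$. Hence $\|r_j(A)x\|\le\beta\delta/\sqrt{\alpha_j}$. Also $\|Tr_j(A)x\|\le2\delta$, because $|1-r_j|\le2$. Thus $\Psi_0(x,\delta)\le(\beta+3)\delta/\sqrt{\alpha_j}$, and we apply the definition of safety to $x$.
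\end{proof}

\begin{theorem}\label{thm:oracle}
If a method satisfies $\E_\Phi(x,\delta)\le K\Psi_\U(x,\delta)$ for all $x\in\X$ and $\delta>0$, then $K\ge\gamma(\U)/(\beta+4)$.
\end{theorem}
\begin{proof}
Such a method is $K$-safe. Let $u\in\U$ and $\|Tr_j(A)u\|\le1$. Since $\Psi_\U(u,1)\le1$, we have $\|\Phi(Tu,1)-u\|\le K$. Lemma~\ref{lem:safe} with $v=Tu$ and $\delta=1$ now gives
\[
\|r_j(A)u\|=\|u-g_j(A)T^*Tu\|\le(\beta+4)K/\sqrt{\alpha_j}. \qedhere
\]
\end{proof}

For filters of order $s$, the constants $\gamma_j(\U)$ also govern the best possible error on $\U+M_{s,\rho}$, a quantity that does not involve the filter. Let $\E_{\rm rec}$ be the worst-case error of $\xu$.

\begin{theorem}\label{thm:minimax}
Let the filter have order $s$. Let $\rho>0$, $\delta=\rho\alpha_j^m$ and $\omega=\rho^{1/(2s+1)}\delta^{2s/(2s+1)}$. For every subspace $\U$,
\[
\frac{\gamma_j(\U)-1}{2\beta_s}\,\omega\le\inf_\Phi\sup_{x\in\U\cup M_{s,\rho}}\E_\Phi(x,\delta)
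\le\sup_{x\in\U+M_{s,\rho}}\E_{\rm rec}(x,\delta)\le C\bigl(1+\gamma_j(\U)\bigr)\omega .
\]
Consequently, $\U$ is stable if and only if there are a method and a constant $K$ such that the error on $\U+M_{s,\rho}$ is at most $K\rho^{1/(2s+1)}\delta^{2s/(2s+1)}$ for all $0<\delta\le\rho$.
\end{theorem}
\begin{proof}
Note that $\omega=\delta/\sqrt{\alpha_j}=\rho\alpha_j^s$. Let $u\in\U$ satisfy $\|Tr_j(A)u\|\le\delta/\beta_s$. By Lemma~\ref{lem:cut}, $x=(I-E_{\alpha_j})u$ belongs to $M_{s,\rho}$ and $\|Tu-Tx\|\le\delta$. The data $Tu$ are therefore admissible for both $u$ and $x$. For one of them, any method has error at least $\frac12\|E_{\alpha_j}u\|$. By \eqref{eq:split},
\[
\|E_{\alpha_j}u\|\ge\|r_j(A)u\|-\omega/\beta_s .
\]
The supremum of $\|r_j(A)u\|$ over these $u$ is $\gamma_j(\U)\omega/\beta_s$, which proves the first inequality. The second is trivial.

For the third, let $\xd=u+z$ with $u\in\U$ and $z\in M_{s,\rho}$. By \eqref{eq:order}, $\|Tr_l(A)z\|\le\beta\rho\alpha_l^m$ and $b_l(z)\le\beta\rho\alpha_l^s$ for all $l$. Let $l\ge j$ be the first index with $\beta\alpha_l^m\le(\tau-1)\alpha_j^m$. Then $i\le l$ by Lemma~\ref{lem:stop}, and $\alpha_l\le\alpha_j\le C\alpha_l$. By \eqref{eq:order}, the ratio $|r_l|/|r_j|$ lies between $1/C$ and $C$, so $\gamma_l(\U)\le C\gamma_j(\U)$. Proposition~\ref{prop:key} at the index $l$ gives the bound.

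In the last assertion, stability is necessary by the first inequality. It is sufficient by Theorem~\ref{thm:main}(b) and \eqref{eq:psirate}.
\end{proof}

For an unstable space the safeguard may be active. It then adds no more than the error that any comparably safe method makes on the same data.

\begin{proposition}
Let $\Phi$ be $K$-safe and $\Gamma\ge(\beta+3)\tau K$. For every subspace $\U$,
\[
\|x^\delta-\xd\|\le\|\xu-\xd\|+\|\Phi(\yd,\tau\delta)-\xd\|.
\]
\end{proposition}
\begin{proof}
The projection onto the ball of Step 3 is nonexpansive. Hence $\|x^\delta-\xd\|$ is at most $\|\xu-\xd\|$ plus the distance from $\xd$ to the ball. By Lemma~\ref{lem:safe} with $j=J$ and noise level $\tau\delta$, the ball contains $\Phi(\yd,\tau\delta)$.
\end{proof}

\section{Stable recycle spaces and an example}\label{sec:ex}
\subsection{Which spaces are stable}
Stability holds for the smooth spaces that the projected method requires. It also holds for rough spaces whose spectral tails decay regularly.

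\begin{proposition}\label{prop:stable}
Let $T$ be injective and $\dim\U<\infty$. Then $\U$ is stable in each of the following cases.
\begin{enumerate}
\item[(a)] The filter has order $s$ and $\U\subset\X_s$.
\item[(b)] The filter is arbitrary, and there are $q\in(0,1)$ and $\lambda_0>0$ with
\begin{equation}\label{eq:doubling}
\|E_{q\lambda}u\|\le\tfrac12\|E_\lambda u\|,\qquad u\in\U,\quad0<\lambda\le\lambda_0 .
\end{equation}
In this case $\gamma_j(\U)\le10\beta/\sqrt q$ whenever $\alpha_j\le4\beta^2\lambda_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Each $\gamma_j(\U)$ is finite, because $T$ is injective on the finite-dimensional space $r_j(A)\U$.

(a) Since $\dim\U<\infty$, there is $c$ with $\|E_\lambda u\|\le c\lambda^s\|Tu\|$ for all $u\in\U$ and $\lambda>0$. By \eqref{eq:order}, $|r_j|\ge\alpha_j^m/\beta_s$ on $[0,1]$. Thus $\|E_{\alpha_j}u\|\le c\beta_s\alpha_j^{-1/2}\|Tr_j(A)u\|$, and \eqref{eq:split} gives $\gamma_j(\U)\le1+c\beta_s$.

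(b) Let $\lambda=\alpha_j/(4\beta^2)\le\lambda_0$. By (F1), $r_j\ge\frac12$ on $[0,\lambda]$. Hence
\[
\|E_\lambda u\|\le2\|(E_\lambda-E_{q\lambda})u\|\le4(q\lambda)^{-1/2}\|Tr_j(A)u\|.
\]
Now \eqref{eq:split} gives $\|r_j(A)u\|\le5(q\lambda)^{-1/2}\|Tr_j(A)u\|$.
\end{proof}

\begin{remark}
Unstable spaces exist already in dimension one. Let $e_n$ be orthonormal eigenvectors of $A$ with eigenvalues $\lambda_1\le\frac12$ and $0<\lambda_{n+1}\le\lambda_n^2$, and let $u=\sum_n2^{-n}e_n$. Take a filter of order $s$, and choose $\alpha_j$ within a factor $4$ of $\sqrt{\lambda_n\lambda_{n+1}}$. Then \eqref{eq:order} gives $\|r_j(A)u\|\ge c2^{-n}$ and $\alpha_j^{-1/2}\|Tr_j(A)u\|=O(\lambda_n^{1/4}+\lambda_n^{s/2})$. The latter decays doubly exponentially in $n$, so $\gamma(\Span\{u\})=\infty$.
\end{remark}

\subsection{Computational work}
Let $\dim\U=k$, $\xd\in\U+M_{\nu,\rho}$ and $\delta\le\rho$, and let the qualification be at least $\nu$. For $z\in M_{\nu,\rho}$ we have $\|Tr_j(A)z\|\le c_\nu\rho\alpha_j^{\nu+1/2}$. Lemma~\ref{lem:stop} therefore gives
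\begin{equation}\label{eq:work}
\alpha_i^{-1}=O\bigl((\rho/\delta)^{2/(2\nu+1)}\bigr).
\end{equation}
This bounds the number of steps in Example~\ref{ex:landweber}. Polynomials of Fej\'er type reduce the work to its square root. For $\lambda=\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$, put
\[
\phi_n(\lambda)=\frac{\sum_{l=1}^n\sin^2(l\vartheta)}{\lambda\sum_{l=1}^nl^2}.
\]
This is a polynomial of degree $n-1$ with $\phi_n(0)=1$.

\begin{lemma}
For each integer $m\ge1$, the choice $\alpha_j=4^{-j}$, $r_j=(\phi_{2^j})^m$ defines a filter of order $m-\frac12$.
\end{lemma}
\begin{proof}
From $|\sin l\vartheta|\le\min\{1,l\sin\vartheta\}$ we get $0\le\phi_n\le\min\{1,3/(n^2\lambda)\}$. If $n^2\lambda\ge4$, the numerator of $\phi_n$ is at least $n/2-1/(2\sin\vartheta)\ge n/4$, so $\phi_n\ge1/(4n^2\lambda)$. If $n^2\lambda<4$, then $\vartheta<\pi/n$, and $\sin l\vartheta\ge(2/\pi)\,l\sin\vartheta$ for $l\le n/2$. In this case $\phi_n$ is bounded below by a positive absolute constant for $n\ge2$, while $\phi_1=1$. This proves \eqref{eq:order}. Markov's inequality gives $|\phi_n'|\le2n^2$ on $[0,1]$. Hence $0\le1-\phi_n^m\le\min\{1,2mn^2\lambda\}\le n\sqrt{2m\lambda}$, which is (F1).
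\end{proof}

With this filter and $\nu\le m-\frac12$, Step 1 and the first version of Step 2 need $O((k+1)2^i)$ applications of $T$ and $T^*$. By \eqref{eq:work}, this is $O\bigl((k+1)(\rho/\delta)^{1/(2\nu+1)}\bigr)$. Step 3 can be omitted when $\Gamma\ge C_0(1+\gamma(\U))$ is known in advance. Otherwise it costs one run of the filter without recycling, and the gain is then in accuracy only.

\subsection{Deconvolution with known jump locations}
Let $\X=\Y=L^2(\mathbb R/\mathbb Z)$, and let $T$ multiply the $n$th Fourier coefficient by $(1+|n|)^{-a}$, where $a>0$. Then $\Ran(A^{p/(2a)})$ is the Sobolev space $H^p$. For small $\lambda$, $E_\lambda$ retains the frequencies $|n|\ge N$ with $N\asymp\lambda^{-1/(2a)}$. Let $\U$ consist of the step functions with break points $t_1,\dots,t_k$, where $k\ge2$ and the mutual distances are at least $\Delta$.

If $u\in\U$ has jumps $\xi=(\xi_1,\dots,\xi_k)$, then
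\[
\hat u(n)=\frac{S(n)}{2\pi\mathrm in}\quad(n\ne0),\qquad S(n)=\sum_{l=1}^k\xi_le^{-2\pi\mathrm int_l}.
\]
When $\sum_{n=N}^{2N-1}|S(n)|^2$ is expanded, the diagonal terms give $N|\xi|^2$. Each off-diagonal geometric sum has modulus at most $1/(2\Delta)$, so these terms contribute at most $k|\xi|^2/(2\Delta)$. For $N\ge k/\Delta$ the sum thus lies between $\frac12N|\xi|^2$ and $\frac32N|\xi|^2$. Summing over dyadic blocks gives
\[
c_1|\xi|\lambda^\mu\le\|E_\lambda u\|\le c_2|\xi|\lambda^\mu,\qquad\mu=\frac1{4a},\quad\lambda\le\lambda_0(a,k,\Delta),
\]
with absolute constants $c_1,c_2>0$. So \eqref{eq:doubling} holds with $q=(c_1/(2c_2))^{1/\mu}$. The space $\U$ is stable for every filter, and $\limsup_j\gamma_j(\U)$ has a bound independent of the number and position of the jumps.

Now let $\xd=u+z$ with $u\in\U$, $z\in H^p$ and $p>\frac12$. With the Landweber filter and $\Gamma\ge C_0(1+\gamma(\U))$, Theorem~\ref{thm:main} gives
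\[
\|x^\delta-\xd\|=O\bigl(\delta^{p/(p+a)}\bigr).
\]
The algorithm does not need to know $p$.

For the projected method, suppose that the means of $z$ over the $k$ intervals are not all equal. Then $\bar z=(I-\Pi)z$ has a jump, and $\Pi\xd=z-\bar z$. As $\|E_\lambda z\|=o(\lambda^\mu)$, we have $\|E_\lambda\Pi\xd\|\asymp\theta(\lambda)\asymp\lambda^\mu$. Lemma~\ref{lem:compare} gives $\|F_\lambda\Pi\xd\|\asymp\lambda^\mu$. Apply Lemma~\ref{lem:lower} with $\lambda^{\mu+1/2}$ equal to a small multiple of $\delta$. For every spectral base method and all small $\delta$ we obtain
\[
\E_{\rm pr}(\xd,\delta)\ge c\,\delta^{1/(2a+1)} .
\]
This holds even for $u=0$, where Landweber iteration without recycling attains $\delta^{p/(p+a)}$. If $u$ has a jump, the same lower bound holds for spectral methods without recycling, by Lemma~\ref{lem:lower} for the space $\{0\}$. For $a=1$ and $p=2$, filtered recycling thus converges like $\delta^{2/3}$, where the projected method cannot do better than $\delta^{1/3}$.

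\section{Conclusions}
For injective operators and a fixed finite-dimensional space, recycling by projection preserves convergence. With Landweber iteration or CGNE, it preserves a H\"older rate exactly when the recycled vectors have the corresponding smoothness. Selecting the recycled component from a filtered residual removes this restriction. With the safeguard, the scheme keeps the rates of its filter for every subspace. For stable spaces and a wide enough safeguard, it attains the rate of the smoothest remainder, up to the qualification. For filters of order $s$, stability is exactly the condition under which any method can be order optimal on $\U+M_{s,\rho}$. The analysis assumes a known deterministic noise level, and the scheme has not been tested numerically here.

\begin{thebibliography}{99}
\bibitem{AEHS} V.~Albani, P.~Elbau, M.~V. de Hoop, and O.~Scherzer, \emph{Optimal convergence rates results for linear inverse problems in Hilbert spaces}, arXiv:1511.02950.
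\bibitem{AKS} A.~Aspri, Y.~Korolev, and O.~Scherzer, \emph{Data driven regularization by projection}, Inverse Problems, 36 (2020), 125009.
\bibitem{BR1} J.~Baglama and L.~Reichel, \emph{Augmented GMRES-type methods}, Numer. Linear Algebra Appl., 14 (2007), pp.~337--350.
\bibitem{BR2} J.~Baglama and L.~Reichel, \emph{Decomposition methods for large linear discrete ill-posed problems}, J. Comput. Appl. Math., 198 (2007), pp.~332--343.
\bibitem{CRS} D.~Calvetti, L.~Reichel, and A.~Shuibi, \emph{Enriched Krylov subspace methods for ill-posed problems}, Linear Algebra Appl., 362 (2003), pp.~257--273.
\bibitem{CSJ} J.~Chung, E.~de Sturler, and J.~Jiang, \emph{Hybrid projection methods with recycling for inverse problems}, arXiv:2007.00207.
\bibitem{DGH} Y.~Dong, H.~Garde, and P.~C. Hansen, \emph{R$^3$GMRES: including prior information in GMRES-type methods for discrete inverse problems}, Electron. Trans. Numer. Anal., 42 (2014), pp.~136--146.
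\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.
\bibitem{Ki} S.~Kindermann, \emph{Regularization of linear inverse problems by rational Krylov methods}, arXiv:2601.10389.
\bibitem{Ma} P.~Math\'e, \emph{The Lepski\u\i\ principle revisited}, Inverse Problems, 22 (2006), pp.~L11--L15.
\bibitem{MM} A.~A. Melkman and C.~A. Micchelli, \emph{Optimal estimation of linear operators in Hilbert spaces from inaccurate data}, SIAM J. Numer. Anal., 16 (1979), pp.~87--105.
\bibitem{N97} A.~Neubauer, \emph{On converse and saturation results for Tikhonov regularization of linear ill-posed problems}, SIAM J. Numer. Anal., 34 (1997), pp.~517--527.
\bibitem{N19} A.~Neubauer, \emph{Augmented GMRES-type versus CGNE methods for the solution of linear ill-posed problems}, Electron. Trans. Numer. Anal., 51 (2019), pp.~412--431.
\bibitem{PSK} M.~Pasha, E.~de Sturler, and M.~E. Kilmer, \emph{A provably convergent MM-GKS variant for large-scale inverse problems}, arXiv:2609.17229.
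\bibitem{Pl} R.~Plato, \emph{Optimal algorithms for linear ill-posed problems yield regularization methods}, Numer. Funct. Anal. Optim., 11 (1990), pp.~111--118.
\bibitem{RSH} R.~Ramlau, K.~M. Soodhalter, and V.~Hutterer, \emph{Subspace recycling-based regularization methods}, arXiv:2011.05473.
\bibitem{RH} T.~Raus and U.~H\"amarik, \emph{On the quasioptimal regularization parameter choices for solving ill-posed problems}, J. Inverse Ill-Posed Probl., 15 (2007), pp.~419--439.
\bibitem{Ri} J.~Rice, \emph{Convergence rates for partially splined models}, Statist. Probab. Lett., 4 (1986), pp.~203--208.
\bibitem{Se} T.~I. Seidman, \emph{Nonconvergence results for the application of least-squares estimation to ill-posed problems}, J. Optim. Theory Appl., 30 (1980), pp.~535--547.
\bibitem{S21} K.~M. Soodhalter, \emph{A note on augmented unprojected Krylov subspace methods}, arXiv:2106.10050.
\bibitem{SSK} K.~M. Soodhalter, E.~de Sturler, and M.~E. Kilmer, \emph{A survey of subspace recycling iterative methods}, arXiv:2001.10347.
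\bibitem{Sp} P.~Speckman, \emph{Kernel smoothing in partial linear models}, J. Roy. Statist. Soc. Ser. B, 50 (1988), pp.~413--436.
\end{thebibliography}
\end{document}
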